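# A DIMENSION-FREE TIME BOUND FOR APPROXIMATE SORTING AND DIAGONALIZATION BY THE DOUBLE BRACKET FLOW

Claude

*Autonomous unpublished manuscript*

## Abstract

Brockett proved that $\dot H=[H,[H,N]]$ sorts the eigenvalues of $H(0)$ for almost every choice of its eigenvectors. We bound the time needed to do this approximately. Let $H(0)$ and $N$ be $n$ by $n$ with spectra in $[0,1]$, let the eigenvectors of $H(0)$ be uniformly random, and suppose that the unequal eigenvalues of one of the two matrices are at least $\gamma$ apart. Then $n^{-1}\operatorname{tr}(HN)$ comes within $\varepsilon$ of its maximum in a time which depends only on $\varepsilon$ and $\gamma$, except with probability $e^{-n^2}$. Neither the dimension nor the spectrum of the other matrix enters. It follows that lists of fixed precision are sorted, to any given mean square accuracy, in a time independent of their length. When the diagonal of $N$ is sampled from a Baire-generic decreasing function, the same holds for the diagonalization of arbitrary symmetric matrices with spectrum in $[0,1]$. We also obtain a rearrangement theorem for freely independent operators.

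## Introduction

An analog computation is useful only if one knows when to read the answer. The main result of Brockett [1] is that, for symmetric $Q$ and diagonal $N$ with simple spectra, the solution of $\dot H=[H,[H,N]]$, $H(0)=UQU^{\mathsf T}$, tends for almost every orthogonal $U$ to the diagonal matrix ordered like $N$. On its way the solution may be detained by the other $n!-1$ equilibria, and the proof gives no estimate of the delay.

Our main result, theorem 2, is such an estimate. Shifting and rescaling, we put the spectra of $Q$ and $N$ in $[0,1]$. We measure the work left to do by the *deficit*

$$\eta(t)=\frac1n\Big(\max_{U}\operatorname{tr}(UQU^{\mathsf T}N)-\operatorname{tr}(H(t)N)\Big).$$

Call a symmetric matrix *$\gamma$-separated* if any two unequal eigenvalues differ by at least $\gamma$. Multiplicities are unrestricted. We show that if either $Q$ or $N$ is $\gamma$-separated and $U$ has the Haar distribution, then

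$$\mathbf P\{\eta(t)\ge\varepsilon\}\le e^{-n^2t/T_*}\quad\text{for } t\ge T_*=\exp\!\big(C\varepsilon^{-2}(\gamma^{-2}+\log\varepsilon^{-1})\big),$$

with $C$ an absolute constant. Every matrix is $\gamma$-separated for some $\gamma$, so this includes the almost sure convergence of $\operatorname{tr}(HN)$ to its maximum. The point is that $T_*$ does not involve $n$, although the flow is noiseless and the exponents at its equilibria may be arbitrarily close to zero.

The quantitative results we know of are of three kinds.

(i) Some cases can be solved explicitly. The flow is a Riccati equation when one matrix has only two distinct eigenvalues [2], and a Toda flow for tridiagonal $H$ and equally spaced $N$ [3]. For the running times of other solvable flows see [4].

(ii) Some bounds start after the saddles have been passed, or depend on the trajectory. Aghaei Saem *et al.* [5] prove exponential convergence once the last saddle level has been crossed. Yoshizawa [6] bounds the total time for related flows in terms of the unstable coordinates with which the trajectory reaches each saddle. Li and Feng [7] treat a state-dependent $N$, with an entry time that depends on the initial point.

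(iii) General bounds for escaping saddles on manifolds, such as [8], add perturbations along the way. Without them, a randomly started gradient method can need time exponential in the dimension [9].

We have not found an earlier dimension-free bound for the unperturbed flow outside the solvable cases.

The proof sets two estimates against each other. The first says that few trajectories can expand volume persistently. It is in the spirit of the Bowen–Ruelle volume lemma [10] and of Yomdin's theorem on volume growth [11], but we need explicit control of the dimension, and we obtain it by integrating by parts on a space of paths. The second says that a trajectory which stalls with a positive deficit does expand volume persistently. It adapts the logarithmic convexity method of Agmon and Nirenberg [12] to subspaces.

## Volume Growth on Orthogonal Matrices

Throughout, $n\ge2$, and $Q$, $N$ are real symmetric matrices with spectra in $[0,1]$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The last defines the metric on $SO(n)$ and on $so(n)$, whose dimension is $d=n(n-1)/2$. The gradient flow is

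$$\dot U=KU,\qquad K=[N,H],\qquad H=UQU^{\mathsf T}.\tag{1}$$

It implies $\dot H=[K,H]=[H,[H,N]]$. The symbols $\mathbf P$ and $\mathbf E$ refer to the Haar distribution of $U(0)$.

Put $\sigma=\|K\|_2/\sqrt n$. Since $\frac d{dt}\operatorname{tr}(HN)=\|K\|_2^2$,

$$\dot\eta=-\sigma^2,\qquad 0\le\eta\le1,\qquad\int_0^\infty\sigma^2dt\le1,\qquad\int_0^T\sigma\,dt\le\sqrt T.\tag{2}$$

The matrix $U^{\mathsf T}$ satisfies (1) with $Q$ and $N$ exchanged, and it has the same deficit. Thus the two matrices play symmetric roles.

Write a variation of $U$ as $\Omega U$ with $\Omega\in so(n)$. Then $\dot\Omega=[N,[\Omega,H]]+[K,\Omega]$, and the Jacobi identity turns this into

$$\dot\Omega=L\Omega,\qquad L=-\operatorname{ad}_H\operatorname{ad}_N,\tag{3}$$

where $\operatorname{ad}_XY=[X,Y]$. Both factors of $L$ have norm at most one. Let $\Phi(t,s)$ be the transition matrix of (3).

For a linear map $M$ with singular values $s_i$, put $\Gamma(M)=\sum\log\max(1,s_i)$. This is the logarithm of the largest factor by which $M$ expands the volume of a subspace.

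**Theorem 1:** Let $\tau\ge1$, let $\ell\ge e^{4\tau}$ be an integer, and put $T=\ell\tau$ and $\Phi_j=\Phi(j\tau,(j-1)\tau)$. Then

$$\mathbf E\exp\Big(3\Gamma(\Phi(T,0))-2\sum_{j=1}^\ell\Gamma(\Phi_j)\Big)\le(e^{44}\tau)^{\ell d}.$$

**Proof:** We integrate over approximate trajectories and follow the integral as the tolerance shrinks to zero.

*The space of paths.* Let $\phi$ be the time $\tau$ map of (1). On $\mathcal X=SO(n)^{\ell+1}$, of dimension $m=(\ell+1)d\le2\ell d$, define

$$\Psi(x)=\big(x_j-\phi(x_{j-1})\big)_{j=1}^{\ell}\in(\mathbf R^{n\times n})^\ell .$$

For $v\in so(n)^{\ell+1}$, let $\partial_v$ denote differentiation along $s\mapsto(e^{sv_j}x_j)_j$. These motions preserve volume. Define the linear map $D=D(x)$ by $Dv=\partial_v\Psi$. Then $\|D\|\le\kappa_1:=2e^\tau$.

Write $|\cdot|$ for Euclidean norms and put $a=4\sqrt n\,e^{2\tau}$. In the appendix we show that

$$\|\partial_vD\|_2\le a|v|,\qquad\|v\mapsto(\partial_vD)w\|_2\le a|w|,\qquad\|v\mapsto(\partial_vD)^{\mathsf T}\psi\|_2\le a|\psi|.\tag{4}$$

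For $0<\kappa\le\kappa_1$, let $c(\kappa)=1$ if $\kappa\ge1$ and $c(\kappa)=3$ if $\kappa<1$. Set

$$\beta=a^2\kappa^{-2c(\kappa)},\qquad G_\kappa=(D^{\mathsf T}D+\kappa^2I)^{-1},\qquad\nu_\kappa=\operatorname{tr}(G_\kappa D^{\mathsf T}D),$$

$$W_\kappa=\int_\kappa^{\kappa_1}c(r)\,\nu_r\,\frac{dr}r,\qquad V=\frac{a\sqrt d}{\tau}\sum_{j=1}^\ell\|x_j-x_{j-1}\|_2,$$

$$Z(\kappa)=\int_{\mathcal X}\exp\big(-\tfrac12\beta|\Psi|^2+W_\kappa-V\big)\,dx .$$

Let $\mathbf E_\kappa$ be the average with respect to the normalized integrand. The function $Z$ is continuous, and for $\kappa\ne1$

$$-\kappa\frac{d}{d\kappa}\log Z=c(\kappa)\,\mathbf E_\kappa\big(\nu_\kappa-\beta|\Psi|^2\big).\tag{5}$$

*Integration by parts.* Put $P=G_\kappa D^{\mathsf T}$ and $Y=P\Psi$. We have $\|G_\kappa\|\le\kappa^{-2}$, $\|P\|\le1/(2\kappa)$ and $0\le DP\le I$. Differentiation gives

$$\partial_vY=PDv+G_\kappa(\partial_vD)^{\mathsf T}(I-DP)\Psi-P(\partial_vD)Y .$$

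The divergence of $Y$ is the trace of this linear function of $v$. The trace of a map on an $m$-dimensional space is at most $\sqrt m$ times its Hilbert–Schmidt norm. So (4) gives

$$|\operatorname{div}Y-\nu_\kappa|\le\tfrac54a\sqrt m\,\kappa^{-2}|\Psi|.$$

Next, $\partial_v\nu_r=2r^2\operatorname{tr}(G_r^2D^{\mathsf T}\partial_vD)$ has absolute value at most $a\sqrt m\,|v|/r$. Hence $|\partial_vW_\kappa|\le3a\sqrt m\,|v|/\kappa$. The function $V$ is Lipschitz, with $|\partial_vV|\le2a\sqrt m\,|v|/\tau$. Finally, $|Y|\le|\Psi|/(2\kappa)$ and $\langle\Psi,DY\rangle\le|\Psi|^2$.

The divergence theorem says that

$$\mathbf E_\kappa\big(\operatorname{div}Y-\beta\langle\Psi,DY\rangle+\partial_YW_\kappa-\partial_YV\big)=0 .$$

Inserting the preceding estimates,

$$\mathbf E_\kappa\big(\nu_\kappa-\beta|\Psi|^2\big)\le a\sqrt m\Big(\frac3{\kappa^2}+\frac1{\kappa\tau}\Big)\mathbf E_\kappa|\Psi| .$$

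If the left side is positive, then $\mathbf E_\kappa|\Psi|\le\sqrt{m/\beta}$, because $\nu_\kappa\le m$. So in every case the left side is at most $m\kappa^{c(\kappa)}(3\kappa^{-2}+(\kappa\tau)^{-1})$.

Now integrate (5) against $d\kappa/\kappa$. The range $[1,\kappa_1]$ contributes at most $5m$, and $(0,1)$ contributes at most $11m$. Therefore

$$Z(\kappa)\le e^{32\ell d}Z(\kappa_1)\qquad(0<\kappa\le\kappa_1).\tag{6}$$

*The value at $\kappa_1$.* Here $W_{\kappa_1}=0$, so $Z(\kappa_1)\le\int e^{-V}dx$. This integral factors in the variables $x_0$ and $x_jx_{j-1}^{-1}$.

Every element of $SO(n)$ is $e^\xi$ with $\|\xi\|\le\pi$, and then $\|e^\xi-I\|_2\ge\frac2\pi\|\xi\|_2$. The exponential map does not increase volume, and $\int_{\mathbf R^d}e^{-b|\xi|}d\xi\le(\sqrt{2\pi ed}/b)^d$. Taking $b=2a\sqrt d/(\pi\tau)$, we find

$$Z(\kappa_1)\le\operatorname{vol}SO(n)\,(7\tau/a)^{\ell d}.\tag{7}$$

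*The limit $\kappa\to0$.* Let $\kappa<1$. A singular value $s$ of $D$ contributes to $e^{W_\kappa}$ the factor

$$\Big(\frac{\kappa_1^2(1+s^2)}{s^2+\kappa_1^2}\Big)^{1/2}\Big(\frac{s^2+\kappa^2}{\kappa^2(1+s^2)}\Big)^{3/2}\ \ge\ \max\Big(1,\ \frac{\sqrt\beta}{\sqrt2\,a}\,\frac{s^3}{1+s^2}\Big).$$

Use the second lower bound for the $\ell d$ largest singular values and the first for the others.

The variables $x_0$ and $x_j\phi(x_{j-1})^{-1}$ carry the same product volume as the $x_j$. In them, substitute $x_j\phi(x_{j-1})^{-1}=\exp(\xi_j/\sqrt\beta)$. As $\kappa\to0$ with $x_0$ and $\xi$ fixed, the path tends to the exact trajectory from $x_0$, and $\beta|\Psi|^2\to|\xi|^2$. The Jacobian is asymptotic to $\beta^{-\ell d/2}$. Fatou's lemma and the Gaussian integral give

$$\liminf_{\kappa\to0}Z(\kappa)\ge a^{-\ell d}\int_{SO(n)}e^{-V}\prod_{i=1}^{\ell d}\frac{s_i^3}{1+s_i^2}\,dx_0,\tag{8}$$

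with the integrand evaluated on exact trajectories.

On such a trajectory, (2) and $n\le2\sqrt d$ give

$$V\le a\sqrt{dnT}/\tau\le8d\,e^{2\tau}\sqrt\ell\le8\ell d .$$

Moreover $D$ agrees, up to an isometry, with the map $D_0v=(v_j-\Phi_jv_{j-1})_j$ into $so(n)^\ell$. Block row operations of determinant one reduce $D_0$ to $v\mapsto(v_j-\Phi(j\tau,0)v_0)_j$. Hence

$$\prod s_i^2=\det(D_0D_0^{\mathsf T})=\det\Big(I+\sum_{j=1}^\ell\Phi(j\tau,0)^{\mathsf T}\Phi(j\tau,0)\Big)\ge e^{2\Gamma(\Phi(T,0))}.$$

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Applied to $I+D_0D_0^{\mathsf T}$, this gives

$$\prod(1+s_i^2)\le\prod_j\det(2I+\Phi_j\Phi_j^{\mathsf T})\le3^{\ell d}e^{2\sum_j\Gamma(\Phi_j)} .$$

Combining these three estimates with (6), (7) and (8) bounds the expectation in the theorem by $(21e^{40}\tau)^{\ell d}$. ∎

No separation of eigenvalues has been used so far. The logarithm of the bound is of order $n^2T(1+\log\tau)/\tau$, which is small compared with $n^2T$ when $\tau$ is large.

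## Expansion Along a Stalled Trajectory

Theorem 1 is informative only if the expansion over short intervals accumulates over long ones. For a general linear system it need not, because expanded directions can turn into contracted ones. The next lemma limits this loss. For symmetric $A$, we denote by $\operatorname{tr}A_+$ the sum of the positive eigenvalues.

**Lemma 1:** Let $\Phi$ be the transition matrix of $\dot z=(A(t)+R(t))z$ on a Euclidean space, where $A$ is symmetric and continuously differentiable and $R$ is continuous. Then

$$\Gamma(\Phi(t_2,t_1))\le\int_{t_1}^{t_2}\big(\operatorname{tr}A_++\|R\|_1\big)dt\qquad(t_1\le t_2),$$

$$\Gamma(\Phi(T,0))\ge\int_0^T\big(\operatorname{tr}A_+-\|R\|_1\big)dt-\int_0^Tt\,\big(2\|\dot A\|_1+\tfrac12\|R\|_2^2\big)dt .$$

**Proof:** Let a subspace be carried along by the system, and let $P$ be the orthogonal projection onto it. The logarithm of its volume grows at the rate $\operatorname{tr}P(A+R)$. This proves the first inequality.

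For the second, put $\tilde A(s)=A(T-s)$, $\tilde R(s)=R(T-s)^{\mathsf T}$ and $\tilde L=\tilde A+\tilde R$. The transition matrix of $\tilde L$ from $0$ to $T$ is $\Phi(T,0)^{\mathsf T}$. Carry the positive spectral subspace of $A(T)$ along by this system. Its projection satisfies

$$P'=(I-P)\tilde LP+P\tilde L^{\mathsf T}(I-P).$$

With $S=(I-P)\tilde AP$, it follows that

$$\frac d{ds}\operatorname{tr}(P\tilde A)=2\|S\|_2^2+2\langle S,(I-P)\tilde RP\rangle+\operatorname{tr}(P\tilde A')\ge-\tfrac12\|\tilde R\|_2^2-\|\tilde A'\|_1 .$$

Integrating twice,

$$\int_0^T\operatorname{tr}(P\tilde A)\,ds\ge T\operatorname{tr}A_+(T)-\int_0^Tt\big(\|\dot A\|_1+\tfrac12\|R\|_2^2\big)dt .$$

Since $\operatorname{tr}A_+$ is 1-Lipschitz in the trace norm,

$$T\operatorname{tr}A_+(T)\ge\int_0^T\operatorname{tr}A_+\,dt-\int_0^Tt\|\dot A\|_1dt .$$

Finally, $\Gamma(\Phi(T,0))=\Gamma(\Phi(T,0)^{\mathsf T})\ge\int_0^T\operatorname{tr}(P\tilde L)\,ds$, and $|\operatorname{tr}(P\tilde R)|\le\|\tilde R\|_1$. ∎

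When $N$ is separated, both terms in the last integral of lemma 1 are controlled by the decrease of the deficit.

**Lemma 2:** Let $N$ be $\gamma$-separated with $0<\gamma\le1$, and put $\Delta(T)=\int_0^Tt\,\sigma^2dt$. In the notation of theorem 1, every solution of (1) satisfies

$$3\Gamma(\Phi(T,0))-2\sum_j\Gamma(\Phi_j)\ge n^2\Big(T\eta(T)^2-27\gamma^{-2}\Delta(T)-7\gamma^{-1}\sqrt T\Big).$$

**Proof:** Let $\alpha_k$ be the distinct eigenvalues of $N$, and divide $H$ into the corresponding blocks $H_{kl}$. Write $H=\bar H+B$, where $\bar H$ is the block diagonal part. Split (3) as $L=A+R$, with

$$A=-\operatorname{ad}_{\bar H}\operatorname{ad}_N,\qquad R=-\operatorname{ad}_B\operatorname{ad}_N .$$

Because $\bar H$ commutes with $N$, the operator $A$ is symmetric on $so(n)$.

The blocks of $K$ are $(\alpha_k-\alpha_l)H_{kl}$. Therefore $\|B\|_2\le\sqrt n\,\sigma/\gamma$, and

$$\dot H_{kk}=2\sum_l(\alpha_k-\alpha_l)H_{kl}H_{kl}^{\mathsf T},\qquad\|\dot{\bar H}\|_1\le2n\sigma^2/\gamma .$$

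For symmetric $X$, the operator $\operatorname{ad}_X$ on all $n$ by $n$ matrices satisfies $\|\operatorname{ad}_X\|_1\le2n\|X\|_1$ and $\|\operatorname{ad}_X\|_2^2\le2n\|X\|_2^2$. Using also $\|R\|_1\le\sqrt d\,\|R\|_2$, we get

$$\|\dot A\|_1\le4n^2\sigma^2/\gamma,\qquad\tfrac12\|R\|_2^2\le n^2\sigma^2/\gamma^2,\qquad\|R\|_1\le n^2\sigma/\gamma .$$

Lemma 1 and (2) now give

$$3\Gamma(\Phi(T,0))-2\sum_j\Gamma(\Phi_j)\ge\int_0^T\operatorname{tr}A_+\,dt-27n^2\gamma^{-2}\Delta(T)-5n^2\gamma^{-1}\sqrt T.\tag{9}$$

It remains to compare $\operatorname{tr}A_+$ with $\eta$. At a fixed time, diagonalize $N$ and $\bar H$ together, with diagonal entries $\mu_i,h_i\in[0,1]$. The eigenvalues of $A$ are $(\mu_i-\mu_j)(h_j-h_i)$ for $i<j$. For $(r,s)\in[0,1]^2$ put

$$f(r,s)=\#\{i:\mu_i>r,\ h_i\le s\},\qquad g(r,s)=\#\{i:\mu_i\le r,\ h_i>s\}.$$

Then $\operatorname{tr}A_+=\iint fg$.

Also $\sum\mu_ih_i=\iint\#\{i:\mu_i>r,\ h_i>s\}$. Rearranging the $h_i$ into the order of the $\mu_i$ increases this integrand by exactly $\min(f,g)$. So the deficit of $\bar H$ is $\bar\eta=n^{-1}\iint\min(f,g)$, and the Cauchy–Schwarz inequality gives $\operatorname{tr}A_+\ge n^2\bar\eta^2$.

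We have $\operatorname{tr}(HN)=\operatorname{tr}(\bar HN)$. The function $X\mapsto\max_U\operatorname{tr}(UXU^{\mathsf T}N)$ is $\sqrt n$-Lipschitz for $\|\cdot\|_2$. Hence $\bar\eta\ge\eta-\sigma/\gamma$, and since $\eta\le1$,

$$\operatorname{tr}A_+\ge n^2(\eta^2-2\sigma/\gamma).$$

Insert this in (9), and use (2) and the monotonicity of $\eta$. ∎

## The Running Time

We can now prove the main result.

**Theorem 2:** There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$ and $0<\gamma\le1$, and put

$$T_*(\varepsilon,\gamma)=\exp\!\big(C\varepsilon^{-2}(\gamma^{-2}+\log\varepsilon^{-1})\big).$$

Let $Q$ and $N$ be symmetric $n$ by $n$ matrices with spectra in $[0,1]$, at least one of which is $\gamma$-separated. If $U(0)$ is Haar distributed, then

$$\mathbf P\{\eta(t)\ge\varepsilon\}\le\exp(-n^2t/T_*)\qquad\text{for all }t\ge T_* .$$

**Proof:** By symmetry we may assume that $N$ is the separated matrix. Put $\tau_0=C_0\varepsilon^{-2}(\gamma^{-2}+\log\varepsilon^{-1})$. For a sufficiently large absolute constant $C_0$,

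$$\frac{45+\log\tau_0+7/\gamma}{\tau_0}\le\frac{\varepsilon^2}4,\qquad\frac{27}{\gamma^2\tau_0}\le\frac{\varepsilon^2}4 .$$

We take $C=10C_0$, so that $T_*=e^{10\tau_0}$.

Let $T\ge e^{9\tau_0}$, and choose $\ell=\lfloor T/\tau_0\rfloor$ and $\tau=T/\ell$. Then $\tau_0\le\tau\le2\tau_0$ and $\ell\ge T/(2\tau_0)\ge e^{4\tau}$. Set

$$X_T=\eta(T)^2-27\gamma^{-2}\Delta(T)/T .$$

Theorem 1 and lemma 2, together with $\sqrt T\ge\tau_0$, give

$$\mathbf E\exp(n^2TX_T)\le\exp(n^2T\varepsilon^2/4).\tag{10}$$

Now fix $t\ge T_*$ and put $s=te^{-\tau_0}\ge e^{9\tau_0}$. For $s\le T\le t$, Jensen's inequality turns (10) into

$$\mathbf E\exp(n^2sX_T)\le\exp(n^2s\varepsilon^2/4).$$

By convexity, the same bound holds with $X_T$ replaced by its average

$$\bar X=\frac1{\tau_0}\int_s^tX_T\,\frac{dT}T .$$

Exchanging the order of integration gives $\int_0^\infty\Delta(T)T^{-2}dT=\int_0^\infty\sigma^2dt\le1$. Since $\eta$ is nonincreasing,

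$$\bar X\ge\eta(t)^2-\frac{27}{\gamma^2\tau_0}\ge\eta(t)^2-\frac{\varepsilon^2}4 .$$

Markov's inequality therefore gives $\mathbf P\{\eta(t)\ge\varepsilon\}\le\exp(-n^2s\varepsilon^2/2)$. Finally, $s\varepsilon^2/2\ge te^{-2\tau_0}\ge t/T_*$. ∎

Very little randomness is needed. For $r\le1$, the usual packing argument in $\mathbf R^{n\times n}$ covers $SO(n)$ by at most $(3/r)^{n^2}$ operator norm balls of radius $r$. Each such ball thus has Haar measure at least $(r/3)^{n^2}$. Suppose $U(0)$ is uniform in one of them, centered anywhere, even at a saddle. Under the hypotheses of theorem 2 on $Q$ and $N$, the deficit is then below $\varepsilon$ at time $T_*(1+\log(3/r))$, except with probability $e^{-n^2}$.

To go further we use continuous dependence on the data.

**Lemma 3:** Let $H$ and $H'$ be solutions belonging to $N$ and $N'$, with all four spectra in $[0,1]$. Then

$$\|H(t)-H'(t)\|_2\le e^t\|H(0)-H'(0)\|_2+(e^t-1)\|N-N'\|_2 .$$

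If $H(0)=H'(0)$, the deficits satisfy $|\eta(t)-\eta'(t)|\le2e^t\|N-N'\|_2/\sqrt n$.

**Proof:** The derivative of $H-H'$ is

$$[[N-N',H],H]+[[N',H-H'],H]+[[N',H'],H-H'] .$$

The first two terms have norms at most $\|N-N'\|_2$ and $\|H-H'\|_2$, and the third is orthogonal to $H-H'$. Gronwall's inequality gives the first claim. For the second, the two traces differ by at most $\sqrt n\,e^t\|N-N'\|_2$, and the two maxima differ by at most $\sqrt n\,\|N-N'\|_2$. ∎

This lemma shows that the exponent $n^2t$ in theorem 2 has the right order. Suppose some equilibrium has deficit at least $2\varepsilon$. Every $U(0)$ within $\varepsilon e^{-t}/2$ of it in operator norm has $\eta(t)\ge\varepsilon$. So the probability in the theorem is at least $(\varepsilon e^{-t}/6)^{n^2}$.

The lemma also lets us replace separation by a bound on the number of distinct eigenvalues, at the price of an explicit constant.

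**Theorem 3:** For every integer $k\ge1$ and every $0<\varepsilon<1$ there is a time $T(k,\varepsilon)$, independent of $n$, with the following property. If $Q$ and $N$ have spectra in $[0,1]$ and one of them has at most $k$ distinct eigenvalues, then

$$\mathbf P\{\eta(t)\ge\varepsilon\}\le\varepsilon^{n^2}\qquad\text{for all }t\ge T(k,\varepsilon).$$

**Proof:** For $\alpha'\in[0,1]^k$, let $\gamma(\alpha')$ be the least distance between unequal coordinates, or $1$ if all coordinates agree. Put

$$t(\alpha')=T_*(\varepsilon/2,\gamma(\alpha'))\,(1+\log\varepsilon^{-1}).$$

The open cubes centered at $\alpha'$ with half-width $\frac\varepsilon4e^{-t(\alpha')}$ cover $[0,1]^k$. Choose a finite subcover, and let $T(k,\varepsilon)$ be the largest $t(\alpha')$ among its centers.

By symmetry we may write $N=\sum_{i=1}^k\alpha_iE_i$, where the $E_i$ are orthogonal projections, possibly zero, with sum $I$. Choose a cube of the subcover containing $\alpha$, with center $\alpha'$, and put $N'=\sum\alpha_i'E_i$. At time $t(\alpha')$, theorem 2 gives $\eta'<\varepsilon/2$ except with probability $\varepsilon^{n^2}$, and lemma 3 gives $|\eta-\eta'|\le\varepsilon/2$. The deficit does not increase afterwards. ∎

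## Sorting Long Lists

A nonincreasing function $p:[0,1]\to[0,1]$ specifies a matrix $N$ of every size:

$$N_n(p)=\operatorname{diag}(\mu_1,\dots,\mu_n),\qquad\mu_i=n\int_{(i-1)/n}^{i/n}p(x)\,dx .$$

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ contain the eigenvalues of $Q$ in decreasing order. The mean square error of the computation is

$$\rho(t)=n^{-1}\|H(t)-\Lambda\|_2^2\le1 .$$

It counts both the off-diagonal entries and the errors on the diagonal.

**Lemma 4:** Let $p$ be continuous and strictly decreasing, and put $\omega(s)=\min_{0\le x\le1-s}(p(x)-p(x+s))$. If $N=N_n(p)$, then $\eta\ge\frac\rho4\,\omega(\frac\rho4)$.

**Proof:** Put $g(k)=\sum_{i\le k}(\lambda_i-h_{ii})$. By Schur's inequality $g\ge0$. Also $g(0)=g(n)=0$ and $|g(k)-g(k-1)|\le1$. Summation by parts gives

$$n\rho=2\sum_{k=1}^{n-1}(\lambda_k-\lambda_{k+1})g(k),\qquad n\eta=\sum_{k=1}^{n-1}(\mu_k-\mu_{k+1})g(k).$$

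Let $g(k_0)=\theta n$ be the maximum of $g$. The first identity gives $\rho\le2\theta$, so we may assume $\theta>0$.

Put $r=\lfloor\theta n/2\rfloor$. The integers $k$ with $|k-k_0|\le r$ lie in $[1,n-1]$ and satisfy $g(k)\ge\theta n/2$. The second identity therefore gives

$$\eta\ge\tfrac\theta2(\mu_{k_0-r}-\mu_{k_0+r+1})\ge\tfrac\theta2\,\omega\big((2r+1)/n\big)\ge\tfrac\theta2\,\omega(\theta/2).$$

Since $\omega$ is nondecreasing, the lemma follows. ∎

The choice $p(x)=1-x$ gives Brockett's sorter $N=\operatorname{diag}(1,\dots,n)$, apart from scale, shift and reversal of the order. Its eigenvalues are only $1/n$ apart, but theorem 2 lets the list supply the separation.

**Theorem 4:** Let $N=N_n(1-x)$, and let the eigenvalues of $Q$ be any list of multiples of $\gamma$ in $[0,1]$. For $0<\delta<1$ put $T_*=T_*(\delta^2/16,\gamma)$. Then, for every $n$,

$$\mathbf P\{\rho(t)\ge\delta\}\le\exp(-n^2t/T_*)\qquad(t\ge T_*).$$

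**Proof:** Here $\omega(s)=s$, so lemma 4 gives $\eta\ge\rho^2/16$. Apply theorem 2 with $Q$ as the separated matrix. ∎

An arbitrary list in $[0,1]$ can be rounded to multiples of $\gamma$ before it is loaded. This moves each entry of the sorted list by at most $\gamma$.

## Diagonalizing Arbitrary Matrices

Rounding is not available when the eigenvalues are the unknowns, so in this case we use our freedom to choose $N$. Let $\mathcal P$ be the complete metric space of continuous nonincreasing maps from $[0,1]$ to itself, with the uniform metric.

**Theorem 5:** There is a dense $G_\delta$ set $\mathcal P_0\subset\mathcal P$ of strictly decreasing functions such that, for each $p\in\mathcal P_0$, the flows with $N=N_n(p)$ satisfy

$$\lim_{t\to\infty}\ \sup_n\ \sup_{0\le Q\le I}\ \mathbf E\,\rho(t)=0 .$$

**Proof:** For any nonincreasing $p$, put $F(p,t)=\sup_{n,Q}\mathbf E\,\eta(t)$. This is nonincreasing in $t$. Averaging over intervals is a contraction in $L^2$, so lemma 3 gives

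$$|F(p,t)-F(p',t)|\le2e^t\|p-p'\|_{L^2}.$$

It follows that the set $\mathcal O_\varepsilon=\{p\in\mathcal P:F(p,t)<\varepsilon\text{ for some }t\}$ is open.

To see that it is dense, take $p\in\mathcal P$ and $\delta>0$, and put $p'=\delta\lfloor p/\delta\rfloor$. If $p'$ takes $k$ values, then $N_n(p')$ has at most $2k$ distinct eigenvalues for every $n$. By theorem 3 there is a $t$ with $F(p',t)<\varepsilon/2$.

Extend $p'$ as a constant beyond $1$, and put $p''(x)=h^{-1}\int_x^{x+h}p'$. Then $p''\in\mathcal P$. For small $h$ it lies within $2\delta$ of $p$ uniformly, and as close to $p'$ in $L^2$ as we wish. So $p''\in\mathcal O_\varepsilon$ for small $h$.

For rational $x<y$, the set $\{p:p(x)>p(y)\}$ is also open and dense. Let $\mathcal P_0$ be the intersection of these sets and of the sets $\mathcal O_{1/j}$. It is dense by Baire's theorem. For $p\in\mathcal P_0$ we have $F(p,t)\to0$. Lemma 4 and Markov's inequality give

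$$\mathbf E\,\rho(t)\le\delta+\frac{4F(p,t)}{\delta\,\omega(\delta/4)}\qquad(0<\delta<1),$$

which completes the proof. ∎

Each of these matrices $N_n(p)$ has distinct eigenvalues, as in [1], and nothing is assumed about the spacing of the eigenvalues of $Q$.

## Rearrangement in Infinite Dimensions

Brockett also proposed an infinite dimensional flow for computing monotone rearrangements. Convergence theorems for Hilbert–Schmidt operators were later proved by Bach and Bru [13] and by Boutin and Raymond [14]. Because our bounds are uniform in $n$, they pass to a limit in which continuous spectrum is allowed.

Let $\mathcal M$ be a von Neumann algebra with a faithful normal tracial state. Let $X\in\mathcal M$ be self-adjoint and uniformly distributed on $[0,1]$, and let $q:[0,1]\to[0,1]$ be nonincreasing.

**Theorem 6:** Let $N=p(X)$ with $p\in\mathcal P$ strictly decreasing. Let $H(0)$ be self-adjoint, freely independent of $X$, and distributed like $q(X)$. If $p\in\mathcal P_0$, or if $q$ takes finitely many values, then the solution of $\dot H=[H,[H,N]]$ converges to $q(X)$ in $L^2(\mathcal M)$.

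**Proof:** The solution moves by unitary conjugation, so it exists for all time.

Put $\Lambda_n=\operatorname{diag}(q(i/n))$ and $H_n(0)=U\Lambda_nU^{\mathsf T}$. The joint moments of $(N_n(p),\Lambda_n)$ converge to those of $(p(X),q(X))$. Since $\Lambda_n$ commutes with a reflection, the law of $H_n(0)$ is the same whether $U$ is Haar distributed on $SO(n)$ or on $O(n)$.

We use asymptotic freeness in the following form [15]. Suppose two bounded families of deterministic symmetric matrices each converge in joint moments, and one is conjugated by a Haar orthogonal matrix. Then the expected normalized traces of all words converge to those of freely independent copies of the two limits. Thus $(H_n(0),N_n(p),\Lambda_n)$ converges in expected moments to $(H(0),N,q(X))$.

For fixed $t$, Euler's method approximates $H(t)$ in operator norm by noncommutative polynomials in $H(0)$ and $N$. The approximation is uniform over all pairs of positive contractions. Therefore

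$$\|H(t)-q(X)\|_{L^2}^2=\lim_{n\to\infty}\mathbf E\,n^{-1}\|H_n(t)-\Lambda_n\|_2^2 .$$

If $p\in\mathcal P_0$, the right side tends to zero as $t\to\infty$ by theorem 5. If $q$ takes finitely many values, it does so by theorem 3 and lemma 4. ∎

## Limits of the Method

Our results control an error averaged over the $n$ eigenvalues. They do not say that every entry is in its place after a bounded time. They also add nothing to the linear programming construction of [1], in which $Q$ has rank one and the deficit never exceeds $1/n$.

The time $T_*$ is exponential in $\varepsilon^{-2}\gamma^{-2}$, and we do not claim that this dependence is sharp. If both spectra have spacing of order $1/n$, theorem 2 is not dimension-free. In particular, we do not know whether the conclusion of theorem 5 holds for $p(x)=1-x$. Since theorem 1 needs no separation, it would be enough to find a substitute for lemma 2.

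## Appendix

Here we prove the estimates (4).

For a trilinear form $b$ on Euclidean spaces, fix one of the three arguments to be a unit vector and take the Hilbert–Schmidt norm of the remaining bilinear form. Let $|||b|||$ be the largest number obtained in this way. This is a norm, and three properties follow directly from the definition:

- Applying a linear map to one argument multiplies $|||b|||$ by at most the operator norm of that map.
- The norm of an orthogonal direct sum of forms is the largest of their norms.
- The form $\operatorname{tr}(XYZ)$ on $n$ by $n$ matrices has norm $\sqrt n$, because $Y\mapsto XY$ has Hilbert–Schmidt norm $\sqrt n\,\|X\|_2$.

The three inequalities in (4) together say that $b(v,w,\psi)=\langle\partial_v\partial_w\Psi,\psi\rangle$ satisfies $|||b|||\le a$.

Consider a single copy of $SO(n)$ and write $\Phi=\Phi(\tau,0)$. Then $\partial_w\phi=(\Phi w)\phi$, and so

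$$\partial_v\partial_w\phi=(\Phi w)(\Phi v)\phi+\big((\partial_v\Phi)w\big)\phi .$$

Since $\|\Phi(t,s)\|\le e^{t-s}$ for $t\ge s$, the first term defines a form of norm at most $\sqrt n\,e^{2\tau}$.

For the second term, note that $\partial_vH(s)=-\operatorname{ad}_{H(s)}\Phi(s,0)v$. Variation of constants in (3) gives

$$(\partial_v\Phi)w=\int_0^\tau\Phi(\tau,s)\big[\operatorname{ad}_{H(s)}\Phi(s,0)v,\ \operatorname{ad}_N\Phi(s,0)w\big]\,ds .$$

The bracket consists of two matrix products. The corresponding form therefore has norm at most

$$2\sqrt n\int_0^\tau e^{\tau-s}e^{2s}ds\le2\sqrt n\,e^{2\tau}.$$

Finally, $\partial_v\partial_wx=wvx$ defines a form of norm at most $\sqrt n$.

The form $b$ is the difference of two direct sums, one coming from the terms $x_j$ of $\Psi$ and the other from the terms $\phi(x_{j-1})$. Hence

$$|||b|||\le\sqrt n+3\sqrt n\,e^{2\tau}\le a .$$
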